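# A Short Proof of the Error Bound for Control Functionals in Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Oates and Girolami showed that a quasi-Monte Carlo (QMC) rule designed for smoothness $\alpha_L$ gains a factor $O(N^{-(\alpha-\alpha_L)/d})$ on integrands of smoothness $\alpha$ when a kernel interpolant is subtracted first. Their proof quotes an error bound for interpolation of functions that are rougher than the kernel. That bound rests on two further theories, one for band-limited interpolation and one for functions with scattered zeros. We replace both with a single estimate of local oscillation, which follows in a few lines from Plancherel's theorem. The resulting proof covers every real smoothness above $d/2$ and every design, and it quotes no result on scattered data approximation.

## 1 Introduction

Let $f$ be a function on $\mathcal X=[0,1]^d$ with Sobolev smoothness $\alpha$, and suppose that $I[f]:=\int_{\mathcal X}f(x)\,dx$ is to be estimated from $N$ evaluations. The control functional (CF) method of Oates and Girolami [14] spends $M$ of these on a kernel interpolant $f_M$, which is integrated exactly. It spends the rest on a QMC estimate of $I[f-f_M]$. Their main theorem [14, Theorem 2] bounds the error when it is known only that $\alpha_L\le\alpha\le\alpha_U$, with the QMC rule matched to $\alpha_L$ and the kernel to $\alpha_U$.

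The difficulty is that $f$ need not belong to the native space of the kernel. In [14] this is handled by citing the survey [15] for an estimate that goes back to Narcowich, Ward and Wendland [13]. Its proof has two steps:

- **(S1)** Show that a smooth function which vanishes on the design is small.
- **(S2)** Replace $f$ by a smoother function that has the same values on the design.

Each step has its own machinery. For (S1), the domain is covered by star-shaped pieces, on which stable polynomial reproduction is combined with a fractional Bramble–Hilbert lemma [12]. The full range of real orders uses the refinements in [1]; see [18]. For (S2), a band-limited interpolant is obtained from a duality argument and spectral estimates for kernel matrices [11, 13]. This route is described as standard in [4] and remains in current use [8, 17]. For integer orders, Brownlee and Light [3] carried out (S2) by mollification instead.

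This paper keeps the two-step outline of [3, 11, 13] and derives both steps from one inequality, Lemma 1. The devices involved have precedents. Oscillation functions are a familiar tool in irregular sampling [5], and Führ and Gröchenig [6] bound them through a local Sobolev embedding. Related sampling inequalities appear in [9, 10]. Jaming and Malinnikova [7] use wavelets to obtain upper and lower sampling bounds together, and they also estimate the samples of a high-frequency remainder. Bump functions at the design points are a standard device, used in [4] to study interpolation of continuous functions. The contribution here is to combine these ideas into a short and complete proof.

## 2 Background

**Notation.** Write $\widehat F$ for the unitary Fourier transform of a function $F$ on $\mathbb R^d$, and put $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$. For real $t\ge0$, the space $H^t(\mathbb R^d)$ has norm
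$$\|F\|_t^2:=\int\langle\xi\rangle^{2t}|\widehat F(\xi)|^2\,d\xi ,$$
so that $\|\cdot\|_0$ is the $L_2$ norm. Applying $z^{2s}\le1+z^{2t}$ with $z=r\langle\xi\rangle$ gives
$$r^s\|F\|_s\le\|F\|_0+r^t\|F\|_t\qquad(0\le s\le t,\ r>0).\tag{1}$$

The Sobolev space $H^t$ on the cube consists of restrictions, with $\|g\|_{H^t}:=\inf\{\|G\|_t:G|_{\mathcal X}=g\}$. The other usual norms on $H^t$ are equivalent to this one, so the choice affects only constants. We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ that depends only on $d$, the smoothness orders and the fixed kernel.

**Sobolev Spaces.** Two textbook facts are needed.

*Embedding:* If $t>d/2$, then Fourier inversion and the Cauchy–Schwarz inequality show that $F\in H^t(\mathbb R^d)$ has a continuous representative, which we always use, and that
$$\sup|F|\lesssim\|F\|_t.\tag{2}$$

*Extension:* There is a linear operator $T$, the same for all $t\ge0$, such that
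$$(Tg)|_{\mathcal X}=g,\qquad\|Tg\|_t\lesssim\|g\|_{H^t}\qquad(g\in H^t).\tag{3}$$
For integer $t$ this is Stein's theorem [16, Ch. VI, Theorem 5]. Real $t$ follows by interpolating the map $G\mapsto T(G|_{\mathcal X})$ between integer orders [2, Theorem 6.4.5].

**Quadrature Error Analysis.** For points $v=(v^{M+1},\dots,v^N)$ in $\mathcal X$, let $Q[g;v]$ be the average of $g$ over these points. For $t>d/2$, the worst case error $e_{H^t}(v)$ is the least constant for which
$$|Q[g;v]-I[g]|\le e_{H^t}(v)\,\|g\|_{H^t}\qquad\text{for all }g\in H^t.\tag{4}$$

## 3 Methodology

**The Control Functional Estimator.** The hypotheses are those of [14], and all orders may be non-integer.

*Assumption 1*: QMC is performed in a space norm-equivalent to $H^{\alpha_L}$, with $\alpha_L>d/2$.

*Assumption 2*: The integrand $f$ lies in $H^\alpha$, with $\alpha\ge\alpha_L$.

*Assumption 3*: The reproducing kernel Hilbert space $H_*$ of the kernel $K_*$ is norm-equivalent to $H^{\alpha_U}$, with $\alpha_U\ge\alpha$.

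Fix distinct nodes $u=(u^1,\dots,u^M)$ in $\mathcal X$, where $1<M<N$. Their fill distance, separation radius and mesh ratio are
$$h:=\sup_{x\in\mathcal X}\min_n|x-u^n|,\qquad q:=\tfrac12\min_{m\ne n}|u^m-u^n|,\qquad\rho:=h/q.$$
The point at distance $q$ from $u^1$ on the segment to $u^2$ is at distance at least $q$ from every node. Hence $q\le h\le\sqrt d$.

Let $f_M$ be the linear combination of the functions $K_*(\cdot,u^n)$ that agrees with $f$ at the nodes. It exists and is unique: $H_*$ contains smooth functions with arbitrary values at the nodes, so the $K_*(\cdot,u^n)$ are linearly independent and their Gram matrix is invertible. The CF estimator is
$$E[f;u,v]:=I[f_M]+Q[f-f_M;v].$$

**An Oscillation Estimate.** For continuous $F$ on $\mathbb R^d$ and $r>0$, define
$$\omega_rF(x):=\sup_{|y|\le1}|F(x+ry)-F(x)|.$$

**Lemma 1.** *Let $t>d/2$ and $\varepsilon>0$. There is a constant $C_\varepsilon=C(d,t,\varepsilon)$ such that, for all $F\in H^t(\mathbb R^d)$ and all $r>0$,*
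$$\|\omega_rF\|_0\le\varepsilon\|F\|_0+C_\varepsilon r^t\|F\|_t.$$

*Proof.* Let $\gamma(y):=e^{-|y|^2/2}$, so that $\widehat\gamma=\gamma$, and set
$$W_x(y):=\gamma(y)\,\big(F(x+ry)-F(x)\big).$$
Since $\gamma\ge e^{-1/2}$ on the unit ball, Eqn. 2 gives $\omega_rF(x)\le C_0\|W_x\|_t$ with $C_0=C_0(d,t)$. The function $(x,y)\mapsto W_x(y)$ lies in $L_2(\mathbb R^{2d})$, and its Fourier transform at $(\xi,\zeta)$ is $\widehat F(\xi)\,(\gamma(\zeta-r\xi)-\gamma(\zeta))$. Plancherel's theorem in $x$ therefore gives
$$\|\omega_rF\|_0^2\le C_0^2\int\|W_x\|_t^2\,dx=C_0^2\int m(r\xi)^2\,|\widehat F(\xi)|^2\,d\xi,\tag{5}$$
where
$$m(\eta):=\Big(\int\langle\zeta\rangle^{2t}\,|\gamma(\zeta-\eta)-\gamma(\zeta)|^2\,d\zeta\Big)^{1/2}.$$
By dominated convergence, $m(\eta)\to0$ as $\eta\to0$. Also $m(\eta)\lesssim\langle\eta\rangle^t$, because $\langle\zeta+\eta\rangle\le\sqrt2\,\langle\zeta\rangle\langle\eta\rangle$. Using the first fact near the origin and the second elsewhere, we get $C_0\,m(\eta)\le\varepsilon+C_\varepsilon|\eta|^t$ for all $\eta$. Insert this in Eqn. 5 and apply the triangle inequality in $L_2$. ∎

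**Approximation in Sobolev Spaces.** Step (S1) follows from Lemma 1 at the scale $r=h$.

**Lemma 2.** *If $w\in H^{\alpha_U}$ vanishes at the nodes, then $\|w\|_{H^{\alpha_L}}\lesssim h^{\alpha_U-\alpha_L}\|w\|_{H^{\alpha_U}}$.*

*Proof.* Put $G:=Tw$. Every point of $\mathcal X$ lies within distance $h$ of a zero of $G$, so $|w|\le\omega_hG$ on $\mathcal X$. Let $A$ be the constant in Eqn. 3 for $t=0$. Lemma 1 with $\varepsilon=1/(2A)$ gives
$$\|G\|_0\le A\|w\|_{L_2(\mathcal X)}\le A\|\omega_hG\|_0\le\tfrac12\|G\|_0+AC_\varepsilon h^{\alpha_U}\|G\|_{\alpha_U}.$$
Thus $\|G\|_0\lesssim h^{\alpha_U}\|G\|_{\alpha_U}$. By Eqns. 1 and 3,
$$h^{\alpha_L}\|w\|_{H^{\alpha_L}}\le h^{\alpha_L}\|G\|_{\alpha_L}\lesssim h^{\alpha_U}\|G\|_{\alpha_U}\lesssim h^{\alpha_U}\|w\|_{H^{\alpha_U}}.\qquad∎$$

Step (S2) follows from Lemma 1 at the scale $r=q$. We discard the high frequencies of $f$ and then restore its values at the nodes with disjoint bumps.

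**Lemma 3.** *There is a function $g\in H^{\alpha_U}$ that agrees with $f$ at the nodes and satisfies*
$$\|f-g\|_{H^{\alpha_L}}\lesssim q^{\alpha-\alpha_L}\|f\|_{H^\alpha},\qquad\|g\|_{H^{\alpha_U}}\lesssim q^{\alpha-\alpha_U}\|f\|_{H^\alpha}.$$

*Proof.* Put $F:=Tf$ and $\Lambda:=q^\alpha\|F\|_\alpha$, so that $\Lambda\lesssim q^\alpha\|f\|_{H^\alpha}$. Split $F=S+R$, where $\widehat S$ equals $\widehat F$ on the set $\{q\langle\xi\rangle\le1\}$ and vanishes elsewhere. Comparing powers of $q\langle\xi\rangle$ on this set and on its complement gives
$$q^{\alpha_U}\|S\|_{\alpha_U}\le\Lambda,\qquad q^t\|R\|_t\le\Lambda\quad(0\le t\le\alpha).\tag{6}$$

The open balls of radius $q$ about the nodes are disjoint, and on the $n$th ball $|R(u^n)|\le|R|+\omega_qR$. Square this, integrate over the ball and sum over $n$. Lemma 1 with $t=\alpha$ and $\varepsilon=1$, followed by Eqn. 6, yields
$$q^d\sum_n|R(u^n)|^2\lesssim\big(\|R\|_0+q^\alpha\|R\|_\alpha\big)^2\lesssim\Lambda^2.$$

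Fix a smooth $\phi$ with compact support in the open unit ball and $\phi(0)=1$, and let
$$B(x):=\sum_nR(u^n)\,\phi\Big(\frac{x-u^n}{q}\Big).$$
The summands have disjoint supports. Hence $B=R$ at the nodes and, for each multi-index $a$,
$$q^{2|a|}\|D^aB\|_0^2=\|D^a\phi\|_0^2\;q^d\sum_n|R(u^n)|^2\lesssim\Lambda^2.$$
As $q\le\sqrt d$, it follows that
$$q^t\|B\|_t\lesssim\Lambda\tag{7}$$
for each integer $t\ge0$, and then for each real $t\ge0$ by Eqn. 1.

Take $g:=(S+B)|_{\mathcal X}$. Then $f-g=(R-B)|_{\mathcal X}$ vanishes at the nodes, and both bounds follow from Eqns. 6 and 7. ∎

**Theory: Deterministic Case.** The two steps now combine to give the main result.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then*
$$|E[f;u,v]-I[f]|\le C\,e_{H^{\alpha_L}}(v)\,h^{\alpha-\alpha_L}\rho^{\alpha_U-\alpha}\,\|f\|_{H^\alpha}.$$
*For the given dimension and kernel, $C$ depends only on $\alpha_L$, $\alpha$ and $\alpha_U$. In particular, it is independent of $f$, $u$ and $v$.*

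*Proof.* Take $g$ from Lemma 3. The function $g-f_M$ vanishes at the nodes, so it is orthogonal in $H_*$ to every $K_*(\cdot,u^n)$, and hence to $f_M$. Pythagoras' theorem gives $\|g-f_M\|_{H_*}\le\|g\|_{H_*}$, so $\|g-f_M\|_{H^{\alpha_U}}\lesssim\|g\|_{H^{\alpha_U}}$ by Assumption 3. Using Lemma 2 with $w=g-f_M$, then Lemma 3, and finally $q\le h$, we obtain
$$
\begin{aligned}
\|f-f_M\|_{H^{\alpha_L}}
&\lesssim\|f-g\|_{H^{\alpha_L}}+h^{\alpha_U-\alpha_L}\|g\|_{H^{\alpha_U}}\\
&\lesssim\big(q^{\alpha-\alpha_L}+h^{\alpha_U-\alpha_L}q^{\alpha-\alpha_U}\big)\|f\|_{H^\alpha}\\
&\le2\,h^{\alpha-\alpha_L}\rho^{\alpha_U-\alpha}\|f\|_{H^\alpha}.
\end{aligned}
$$
Since $E[f;u,v]-I[f]=Q[f-f_M;v]-I[f-f_M]$, the claim follows from Eqn. 4. ∎

*Remark:* Theorem 2 of [14] is the same inequality with $\rho^{\alpha_U-\alpha_L}$ in place of $\rho^{\alpha_U-\alpha}$. It follows because $\rho\ge1$ and $\alpha\ge\alpha_L$. The smaller exponent is already known for interpolation [13, 18].

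**Corollary 1.** *If $\rho$ remains bounded and $M/N\to c\in(0,1)$, then*
$$|E[f;u,v]-I[f]|=O\big(N^{-(\alpha-\alpha_L)/d}\big)\,e_{H^{\alpha_L}}(v)\,\|f\|_{H^\alpha}.$$
*In particular, a rule with $e_{H^{\alpha_L}}(v)=O(N^{-\alpha_L/d})$ yields a CF estimator with error $O(N^{-\alpha/d})$.*

*Proof.* The $M$ disjoint balls of radius $q$ lie in a cube of side $1+2\sqrt d$, so $Mq^d\lesssim1$. Hence $h=\rho q=O(N^{-1/d})$, and Theorem 1 applies. ∎

**Theory: Randomised Case.** The constant in Theorem 1 does not depend on $v$, so all randomisations can be treated together.

**Corollary 2.** *Suppose that Assumptions 1–3 hold, that $u$ is fixed, and that $v$ is any random set of $N-M$ points in $\mathcal X$. Then*
$$\sqrt{\mathbb E\,|E[f;u,v]-I[f]|^2}\le C\sqrt{\mathbb E\,e_{H^{\alpha_L}}(v)^2}\;h^{\alpha-\alpha_L}\rho^{\alpha_U-\alpha}\,\|f\|_{H^\alpha}.$$

*Proof.* Square the bound in Theorem 1 and take expectations. ∎

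Taking $v$ to be randomly shifted (modulo one), or shifted and folded, recovers Corollaries 2 and 3 of [14].

## 4 Discussion

The saving over the established proof lies in both of its steps. In (S1), polynomials are normally used to produce the high power of $h$. Lemma 2 compares each point with just one nearby zero, and the high power appears when the term $\varepsilon\|G\|_0$ is absorbed. This removes the star-shaped covering, polynomial reproduction and the Bramble–Hilbert lemma, together with the usual requirement that $h$ be small. In (S2), the comparison function does not have to be band-limited, so it can be written down as $S+B$. This removes the duality argument and the estimates for kernel matrices. Beyond basic Fourier analysis, the only imported result is the extension theorem, which says nothing about point sets and is also needed in the established proof.

The kernel enters only through Assumption 3 and Pythagoras' theorem, so it need not be radial or translation invariant. For $d\ge2$, the tensor product kernels used in the experiments of [14] have native spaces of dominating mixed smoothness and do not satisfy Assumption 3. They lie outside the scope of both the original theorem and Theorem 1.
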